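\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\hV}{\hat{V}}
\newcommand{\defn}{\triangleq}

\title{A pathwise proof of the depth bounds for stochastic\\
branch and bound in belief trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic branch and bound explores the belief tree of a Bayesian
reinforcement learning problem using Monte Carlo estimates of upper
bounds. The main results of Dimitrakakis (2010) are an exponential and a
Gaussian tail bound on the depth at which two such methods dismiss a
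suboptimal branch. We derive both from one deterministic inequality,
which shows that the depth is bounded for every outcome of the sampling.
The proof takes a few lines and needs neither independence nor
concentration. We also correct an auxiliary bound of that paper, which is
false as stated.
\end{abstract}

\section{Introduction}

A Bayesian agent in an unknown Markov decision process (MDP) plans over
an infinite tree of future beliefs \citep{duff}. Only a small part of it
can be built, so it matters how far the search follows a poor decision
before giving it up. \citet{dim10}, henceforth [D], studied this question
for two variants of stochastic branch and bound \citep{norkin}. The
answers, Lemmas~4 and~5 of [D], are its central results. Each is obtained
by passing to a degenerate branch, taken to be the worst case. The first
then uses a product of Hoeffding bounds, and the second a Hoeffding bound
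with unequal ranges followed by an asymptotic approximation.

We prove a stronger statement without these steps. Backwards induction
multiplies a leaf value at depth $k$ by $\gamma^k$, and this applies to
its sampling error as much as to its bias. Once the bias is small
compared with the gap of a branch, so is the largest possible sampling
error, and there is no probability left to estimate.

We first recall the framework. The main result is
Theorem~\ref{thm:main} in Sect.~\ref{sec:main}; it depends only on
Lemma~\ref{lem:envelope}. Sections~\ref{sec:optimal}
and~\ref{sec:lower} contain complements, whose longer proofs are in the
Appendix, and Sect.~\ref{sec:related} discusses earlier work.

\subsection{Belief-Augmented MDPs}

Fix a discount factor $\gamma\in(0,1)$ and a prior over MDPs with
uniformly bounded rewards. A node $\omega$ of the belief tree is a finite
history, and carries a state $s$ and a posterior $\xi$. It has at most
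$\phi<\infty$ children, one for each action and outcome, and outcomes
follow the predictive distribution of $\xi$. A policy $\pi$ assigns an
action to each node. Writing $\E_\pi$ for the expectation over the
resulting path $\omega_0,\omega_1,\ldots$ and rewards $r_1,r_2,\ldots$,
its value is
\[
V^\pi\defn\E_\pi\sum_{i\ge0}\gamma^i r_{i+1}.
\]
An optimal policy exists \citep{puterman}. We denote the optimal value by
$V^*$ at the root and by $V^*(\omega)$ from a node $\omega$ onwards.

\subsection{Bounds on the Value Function}

An \emph{upper sample} at $\omega$ is the optimal value $V^*_\mu(s)$ of
an MDP $\mu$ drawn from $\xi$. A \emph{lower sample} is the value in
$\mu$ of the policy that is optimal for the mean MDP. Their expectations
satisfy \citep{dim08}
\begin{equation}\label{eq:bounds}
v_L(\omega)\le V^*(\omega)\le v_U(\omega),
\end{equation}
because $v_L$ is the value of one particular policy, and a supremum of
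expectations is at most the expectation of the supremum. We write
$\hat v(\omega)$ for the mean of the upper samples taken at $\omega$.
Their number is positive but otherwise arbitrary.

\section{Complexity of belief tree search}

\subsection{Assumptions and Notation}

A \emph{branch} $b$ is a nonempty set of policies, with value
$V^b\defn\sup_{\pi\in b}V^\pi$. An \emph{action branch} consists of all
policies with a given first action. Expanding $b$ to depth $k$ and
performing backwards induction from leaf values $f$ yields
\begin{equation}\label{eq:backup}
V^b(k;f)\defn\max_{\pi\in b}\E_\pi
\Big[\sum_{i<k}\gamma^i r_{i+1}+\gamma^k f(\omega_k)\Big].
\end{equation}
The exact upper bound is $V^b_U(k)\defn V^b(k;v_U)$, and its estimate is
$\hV^b(k)\defn V^b(k;\hat v)$.

\begin{assumption}\label{ass}
For some $\beta>0$, we have $V^b_U(k)\le V^b+\beta\gamma^k$ for all $b$
and $k$, and the upper samples at each node lie in a fixed interval of
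length $\beta$.
\end{assumption}

The first condition is half of Assumption~1 of [D]. The second is used in
Lemmas~3--5 of [D] to apply Hoeffding's inequality. In the \emph{standard
case}, which is the instance given in [D], rewards lie in $[0,1]$ and
$\beta=1/(1-\gamma)$. We set
\[
(c,h)\defn
\begin{cases}
(1,\,1)&\text{in the standard case,}\\
(2,\,\lceil 2/(1-\gamma)\rceil)&\text{under Ass.~\ref{ass} alone.}
\end{cases}
\]
Either choice satisfies $c\,(1+\gamma+\cdots+\gamma^h)<h+1$.

\begin{lemma}\label{lem:envelope}
For every branch $b$, depth $k$ and outcome of the sampling,
\begin{equation}\label{eq:envelope}
\hV^b(k)\le V^b+c\beta\gamma^k .
\end{equation}
In the standard case, $|V^b(k;f)-V^b|\le\beta\gamma^k$ for all $f$ with
values in $[0,\beta]$.
\end{lemma}

\begin{proof}
The bracket in \eqref{eq:backup} shares its first $k$ terms with the full
return. In the standard case both remainders lie in $[0,\beta\gamma^k]$,
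so the two differ by at most $\beta\gamma^k$. Expectations and suprema
preserve this, and $f=\hat v$ gives \eqref{eq:envelope}. Under
Ass.~\ref{ass} alone, $\hat v\le v_U+\beta$, so
$\hV^b(k)\le V^b_U(k)+\beta\gamma^k\le V^b+2\beta\gamma^k$.
\end{proof}

\subsection{Flat Search}

Flat search expands the whole tree to a depth $k\ge1$ and returns an
action branch $\hat b$ maximising $V^b(k;f)$. Lemma~\ref{lem:envelope}
bounds its regret at once.

\begin{corollary}
In the standard case, let $0<\epsilon<\beta$. Flat search guarantees
$V^*-V^{\hat b}\le\epsilon$ with at most
$\phi^{1+\log_\gamma(\epsilon/2\beta)}$ lower samples, or with at most
$\phi^{1+\log_\gamma(\epsilon/\beta)}$ exact lower bounds.
\end{corollary}

\begin{proof}
Take one sample at each of the at most $\phi^k$ leaves. If $b^*$ is an
optimal action branch, then
\[
V^*-\beta\gamma^k\le V^{b^*}(k;f)\le V^{\hat b}(k;f)
\le V^{\hat b}+\beta\gamma^k ,
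\]
so $k=\lceil\log_\gamma(\epsilon/2\beta)\rceil$ suffices. For $f=v_L$,
\eqref{eq:bounds} lets us drop the last $\beta\gamma^k$, and
$k=\lceil\log_\gamma(\epsilon/\beta)\rceil$ suffices.
\end{proof}

In the standard case this gives Lemmas~1 and~2 of [D], the latter without
its logarithmic factor.

\subsection{Stochastic Branch and Bound 1 and 2}\label{sec:main}

Let $V^b=V^*-\Delta$ with $0<\Delta\le\beta$, and put
$k_0\defn\lceil\log_\gamma(\Delta/\beta)\rceil$, so that
$\beta\gamma^{k_0}\le\Delta$. The first method of [D] scores $b$ by its
latest estimate. The second re-uses the estimates from the deeper half of
the branch:
\[
X_1(k)\defn\hV^b(k),\qquad
X_2(k)\defn\frac1{\lfloor k/2\rfloor+1}\sum_{n=\lceil k/2\rceil}^{k}\hV^b(n).
\]
The proofs of Lemmas~4 and~5 in [D] hold the score of the optimal branch
at $V^*$, and treat its sampling error separately. Thus the depths they
study are
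\[
K_j\defn\min\{k\ge1: X_j(k)<V^*\},\qquad j=1,2,
\]
and the two lemmas assert that, for $k>k_0$,
\begin{align}
\Pr(K_1>k)&\le C\exp\{-2(k-k_0)\Delta^2/\beta^2\},\label{eq:tail1}\\
\Pr(K_2>k)&\le C\exp\{-2(k-k_0)^2(1-\gamma^2)\}.\label{eq:tail2}
\end{align}
The constants are left implicit in [D], and the argument there for
\eqref{eq:tail2} concerns depths beyond $2k_0$.

\begin{theorem}\label{thm:main}
For every outcome of the sampling,
\[
K_1\le k_0+h,\qquad K_2\le\max\{k_0+h,\,2k_0\}.
\]
Hence \eqref{eq:tail1} holds for all $k>k_0$, and \eqref{eq:tail2} for
all $k>k_0$ with $k\ge2k_0$, where $C=e^{16/(1-\gamma)}$. In the standard
case these probabilities are zero. In the remaining range $k_0<k<2k_0$,
\eqref{eq:tail2} holds with $C=e^{2k_0^2}$.
\end{theorem}

\begin{proof}
Let $k\ge k_0+h$ and $k_0\le l\le k$. Since $\gamma^n$ is decreasing, its
mean over $l\le n\le k$ is at most its mean over $k_0\le n\le k_0+h$. By
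Lemma~\ref{lem:envelope},
\begin{equation}\label{eq:key}
\frac1{k-l+1}\sum_{n=l}^k\hV^b(n)
\le V^b+c\beta\gamma^{k_0}\,\frac{1+\gamma+\cdots+\gamma^h}{h+1}
<V^b+\Delta=V^*.
\end{equation}
Taking $l=k$ bounds $K_1$. Taking $l=\lceil k/2\rceil$, which is allowed
when $k\ge2k_0$, bounds $K_2$.

So in the first two ranges the probabilities vanish unless
$k-k_0\le h-1<2/(1-\gamma)$. For such $k$ both exponents are at least
$-16/(1-\gamma)$, and the right-hand sides are at least $1$. For
$k_0<k<2k_0$, the exponent in \eqref{eq:tail2} is at least $-2k_0^2$.
\end{proof}

The last clause of the theorem is trivial, but
Proposition~\ref{prop:lower}(a) shows that a constant exponential in
$k_0^2$ is necessary in that range.

\begin{remark}
Only \eqref{eq:envelope} was used. The theorem therefore holds, with
$c=2$, for any estimates whose bias and range at depth $n$ are at most
$\beta\gamma^n$, as in the proof of Lemma~5 of [D]. The calculations in
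that proof use the window $[k_0,k]$ in place of $[k/2,k]$. For this
window, \eqref{eq:key} with $l=k_0$ gives the depth bound $k_0+h$, and so
\eqref{eq:tail2} holds with $C=e^{16/(1-\gamma)}$ for all $k>k_0$.
\end{remark}

\begin{remark}
The argument in [D] for \eqref{eq:tail1} ignores the damping of the
noise, so it also covers independent estimates of bias at most
$\beta\gamma^n$ whose range stays at $\beta$. These do not arise from
\eqref{eq:backup}, but for them too Hoeffding's inequality can be
avoided. If $X\in[a,a+\beta]$ and $0<x\le1$, Markov's inequality for
$X-a$ gives $\Pr(X\ge\E X+x\beta)\le1-x\le e^{-2x^2}$. Apply this at
depth $k_0+i$ with $x=(1-\gamma^i)\Delta/\beta$ and, as in [D], multiply
over $1\le i\le k-k_0$. Since $(1-\gamma^i)^2\ge1-2\gamma^i$, we obtain
\eqref{eq:tail1} with $C=e^{4/(1-\gamma)}$.
\end{remark}

\subsection{Sampling the Optimal Branch}\label{sec:optimal}

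Lemma~3 of [D] concerns the time for which an optimal leaf can be
underestimated. In the notation below, it states that
$\E N\le1+\beta^2/\Delta^2$ and that
$\Pr(N>n)\le\exp(-2n^2\Delta^2/\beta^2)$. Its proof multiplies the
probabilities of dependent events, and the second inequality is false
(Proposition~\ref{prop:lower}(b)). The following holds instead.

\begin{lemma}\label{lem:leaf}
Let $N$ be the first $n\ge1$ at which the mean of $n$ independent copies
of $V\in[0,\beta]$ exceeds $\E V-\Delta$. Then
\[
\Pr(N>n)\le e^{-2n\Delta^2/\beta^2},\qquad
\E N\le1+\frac{\beta^2}{2\Delta^2}.
\]
\end{lemma}

\begin{proof}
If $N>n$, the $n$-th mean is at most $\E V-\Delta$, and Hoeffding's
inequality (Lemma~\ref{lem:hoeffding}) applies. With
$\lambda=2\Delta^2/\beta^2$, summing over $n\ge0$ gives
$\E N\le1+1/(e^\lambda-1)\le1+1/\lambda$.
\end{proof}

Despite this correction, \eqref{eq:tail1} remains true when $b$ competes
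against noisy scores and may be resumed after losing. Consider the
following level-by-level form of the first method. It keeps a partition
of the policies into \emph{cells}, each with a depth, and starts from the
action branches at depth $1$. A round has two steps.
\begin{enumerate}
\item Every cell $b'$, of depth $d$ say, draws a new independent upper
sample at each of its leaves and computes its score $\hV^{b'}(d)$.
\item A cell with the highest score is replaced by the parts of a
predetermined finite partition of it, possibly the trivial one. The parts
are one level deeper and start with no samples.
\end{enumerate}
For an action branch $b$ with gap $\Delta>0$, let $D$ be the supremum,
over the whole run, of the depths of cells contained in $b$.

\begin{proposition}\label{prop:run}
In the standard case,
$\Pr(D>k)\le C_\gamma\exp\{-2(k-k_0)\Delta^2/\beta^2\}$ for all $k$,
where $C_\gamma$ depends only on $\gamma$.
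\end{proposition}

The reason is that, by Lemma~\ref{lem:envelope}, a deep cell of $b$ wins
only while the optimal cell is underestimated. We count those rounds in
Appendix~\ref{app:proofs}.

\subsection{Lower Bounds}\label{sec:lower}

Three examples, constructed in Appendix~\ref{app:proofs}, show that the
qualifications made above are necessary.

\begin{proposition}\label{prop:lower}
The following occur in the standard case.
\begin{enumerate}
\item[(a)] For each integer $m\ge5$ there is a problem with $\gamma=1/2$
and $k_0=4m$ in which, surely, $K_1\ge k_0$ and $K_2>3k_0/2$. Thus
\eqref{eq:tail2} at $k=3k_0/2$ requires $C\ge e^{3k_0^2/8}$.
\item[(b)] In Lemma~\ref{lem:leaf}, we can have $\Pr(N>n)\ge2^{-n}$ for
all $n$.
\item[(c)] We can have $\Pr(D>k)\ge2^{-k}$ for all $k$, whether cells are
scored by $X_1$ or by $X_2$. Thus \eqref{eq:tail2} does not extend from
$K_2$ to $D$.
\end{enumerate}
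\end{proposition}

Part (a) also confirms the statement in [D] that a branch must be
expanded to depth $k_0$, read as a statement about the worst case. It
cannot hold for every problem: if the MDP is known, every suboptimal
action branch has $K_1=K_2=1$.

\section{Conclusions and related work}\label{sec:related}

The two methods, the depth $k_0$ and the bounds
\eqref{eq:tail1}--\eqref{eq:tail2} are due to [D], which builds on
\citet{norkin} and \citet{dim08}. We know of no other proof of these
bounds.

Lemma~\ref{lem:envelope} is the usual truncation estimate for discounted
problems \citep{puterman,kearns}. Its use to limit the depth of
suboptimal branches is the basic step in optimistic planning, developed
by \citet{hren} for deterministic systems, by \citet{busoniu} for MDPs,
and by \citet{fonteneau} for belief-augmented MDPs. These are the closest
arguments to ours, and they work with deterministic leaf bounds. What we
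add is the observation that the same step applies to every realisation of
the sampled bounds, and to their averages along a branch, so that it
replaces both probabilistic analyses of [D]. Counting the rounds in which
the best option is underestimated, as in Proposition~\ref{prop:run}, is a
familiar device from bandit problems \citep{lattimore}.

The simpler proof also changes the comparison between the two methods.
The faster decay in \eqref{eq:tail2} suggests that re-using samples
shortens the search. In fact both depths are bounded, and in
Proposition~\ref{prop:lower}(a) the older estimates delay dismissal.
Finally, all our bounds concern the depth to which a branch is fully
expanded, as in the definition of $V_U^b(k)$ in [D]. We make no claim
about the deepest single leaf under other expansion orders.

\appendix

\section{Proofs of the complementary results}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
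Suppose that all samples are drawn in advance, and fix an optimal policy
$\pi^*$. For each $d\ge1$, exactly one potential cell of depth $d$
contains $\pi^*$. Let $\tilde v_{d,i}(\omega)$ be its $i$-th sample at
the leaf $\omega$, and put
\[
Y_{d,i}\defn\E_{\pi^*}\Big[\sum_{j<d}\gamma^jr_{j+1}
+\gamma^d\tilde v_{d,i}(\omega_d)\Big],
\]
where the expectation is over the path only. These variables are
independent. For fixed $d$ they are identically distributed, lie in an
interval of length $\beta\gamma^d$, and have mean at least $V^*$ by
\eqref{eq:bounds}. By \eqref{eq:backup}, the score of this cell in its
$m$-th round is at least $\bar Y_{d,m}\defn m^{-1}\sum_{i\le m}Y_{d,i}$.
Let $L_d$ be the supremum of the $m$ with
$\bar Y_{d,m}\le V^*-\sqrt\gamma\,\Delta$, or $0$ if there are none.

Let $g\defn\lceil\log_\gamma(1-\sqrt\gamma)\rceil\ge1$. Call a round
\emph{bad} if it is won by a cell in $b$ of depth at least $k_0+g$. By
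Lemma~\ref{lem:envelope}, the winning score in such a round is at most
\[
V^b+\Delta\gamma^g\le V^*-\sqrt\gamma\,\Delta .
\]
So if the cell containing $\pi^*$ then has depth $d$ and is in its $m$-th
round, we have $m\le L_d$. Different rounds give different pairs $(d,m)$,
and each level that $b$ gains beyond $k_0+g$ takes a bad round. Hence
\[
D\le k_0+g+\sum_{d\ge1}L_d .
\]

Put $\lambda=2\Delta^2/\beta^2\le2$. Lemma~\ref{lem:hoeffding} gives
$\Pr(L_d\ge m)\le\exp(-m\lambda\gamma^{1-2d})$ for all $m\ge1$. Thus
$L_d$ is stochastically dominated by an exponential variable of rate
$\lambda\gamma^{1-2d}$, and
$\E e^{\lambda L_d}\le(1-\gamma^{2d-1})^{-1}$. The $L_d$ are independent,
so Markov's inequality yields
\[
\Pr(D>k)\le e^{-\lambda(k-k_0)}\;
e^{2g}\prod_{d\ge1}\frac1{1-\gamma^{2d-1}} .
\]
The product is finite because $\sum_d\gamma^{2d-1}<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
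(a) Let $\gamma=1/2$, $\beta=2$ and $\Delta=2^{1-4m}$, so that $k_0=4m$.
There are four actions and states $0,\ldots,H$, where $H=6m+2$. We start
in state $0$, every action moves from $i<H$ to $i+1$, and $H$ is
absorbing with reward $0$. In state $0$, the first action pays $0$ and
the others pay $\Delta$. In each state $0<i<H$, one action pays $1$ and
the others pay $0$. Under the prior, the paying actions are uniform and
independent. Let $b$ be the branch of the first action.

Each state $0<i<H$ is visited once, so every policy earns $1/4$ there in
expectation, and $V^b=V^*-\Delta$. The optimal policy of a sampled MDP
earns $1$ there. Therefore, for every outcome of the sampling and
$1\le n\le6m$,
\[
\hV^b(n)-V^b=\frac34\sum_{i=n}^{H-1}2^{-i}\ge\frac98\,2^{-n}>2^{-n}.
\]
This exceeds $\Delta$ for $n<4m$, so $K_1\ge k_0$. For $k\le6m$, the
average $X_2(k)$ has at most $3m+1$ terms, and the first has index at
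most $3m$. Hence $X_2(k)-V^b>2^{-3m}/(3m+1)\ge\Delta$, since
$2^{m-1}\ge3m+1$ for $m\ge5$. Thus $K_2>6m$, while the exponent in
\eqref{eq:tail2} at $k=6m$ is $-6m^2=-3k_0^2/8$.

(b) Let $V$ be uniform on $\{0,\beta\}$ and $\Delta=\beta/4$. With
probability $2^{-n}$ the first $n$ samples are zero, and then $N>n$. The
bound stated in [D] is $e^{-n^2/8}$, which is smaller than $2^{-n}$ for
all $n\ge6$.

(c) Let two initial actions pay $0$ and lead to two absorbing states. The
first state pays an unknown constant, uniform on $\{0,1\}$, at every
step. The second pays $1/4$. The branch values are $\gamma\beta/2$ and
$\gamma\beta/4$. Use trivial partitions. Under either rule the second
branch always scores $\gamma\beta/4$. With probability $2^{-k}$, the
first $k$ samples at the single depth-one leaf of the first branch are
zero. The second branch then wins the first $k$ rounds, so $D>k$.
\end{proof}

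\section{A Hoeffding bound for running averages}

The following time-uniform form of the inequality of \citet{hoeffding} is
known; see \citet{howard}. It is needed only for
Sect.~\ref{sec:optimal}.

\begin{lemma}\label{lem:hoeffding}
Let $Y_1,Y_2,\ldots$ be independent, with mean $y$ and values in an
interval of length $w$. For $\epsilon>0$ and $m\ge1$,
\[
\Pr\Big(\exists\,n\ge m:\ \frac1n\sum_{i\le n}Y_i\le y-\epsilon\Big)
\le e^{-2m\epsilon^2/w^2}.
\]
\end{lemma}

\begin{proof}
Hoeffding's lemma states that
$\E e^{\theta(y-Y_i)}\le e^{\theta^2w^2/8}$ for all real $\theta$. So
$M_n=\exp\{\theta\sum_{i\le n}(y-Y_i)-n\theta^2w^2/8\}$ is a nonnegative
supermartingale with $M_0=1$. For such a process, the inequality of
\citet{ville} states that $\Pr(\sup_nM_n\ge x)\le1/x$ for $x>0$. With
$\theta=4\epsilon/w^2$, the event in the lemma forces
$\sup_nM_n\ge e^{2m\epsilon^2/w^2}$.
\end{proof}

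\end{document}
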